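\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Max-sum diversity of any fixed order via concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\emph{Max-sum diversification} asks for a feasible subset whose sum of pairwise distances is as large as possible. Cevallos, Eisenbrand and Zenklusen gave a PTAS for distances of negative type under a matroid constraint. Their starting point is that the quadratic objective is concave on each slice $\sum_i x_i=\alpha$.

We show that this concavity suffices in every fixed degree. There is a deterministic PTAS for each polynomial of degree at most $p$ with nonnegative coefficients whose $p$-th root is concave on the slices. This covers all homogeneous log-concave polynomials of fixed degree, such as the total area of the triangles spanned by the chosen points in any dimension. The result holds under two matroid constraints or a matching constraint, together with a fixed number of knapsack constraints. The natural relaxation now has unbounded integrality gap. We replace it by a constant-size sketch of the gradient at the optimum, which guides a local search.

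For distances of negative type we also determine the approximability under two matroids. If feasible sets have at most $k$ elements, the best ratio attainable in polynomial time is $1-\Theta(1/\sqrt k)$, unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

A search engine or a designer of experiments often has to pick a few items that differ from each other as much as possible. A standard measure for this is the \emph{sum-dispersion} $\sum_{i,j\in S}d(i,j)$. It equals $x^TDx$, where $D$ is the distance matrix and $x=\chi^S$ is the characteristic vector of $S$. This measure only sees pairs, and it can be maximized by points that all lie on a line. The total area of the triangles spanned by $S$ does not have this weakness, and neither does the total volume of the simplices of a given higher dimension. Such measures are polynomials of higher degree in $x$.

We therefore study the following problem on a ground set $X=\{1,\dots,n\}$:
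\begin{equation}\label{eq:problem}
\begin{array}{ll}
\text{maximize} & g(\chi^S)\\[2pt]
\text{subject to} & S\in\I,\\[2pt]
& c_j^T\chi^S\le\beta_j\quad\text{for } j=1,\dots,m.
\end{array}
\end{equation}
Here $\I\subseteq 2^X$ is closed under taking subsets, and the \emph{knapsack constraints} have nonnegative data $c_j,\beta_j$. We call a polynomial $g$ \emph{slice-concave of order $p$} if it has nonnegative coefficients and degree at most $p$, and if $g^{1/p}$ is concave on each of the slices
\[
\Big\{x\in\R^n_{\ge0}:\ \sum_i x_i=\alpha\Big\},\qquad \alpha=1,\dots,n.
\]
The last condition holds in particular if $g$ itself is concave on the slices.

\bigskip\noindent
We turn to earlier work. For the sum-dispersion of a metric under a matroid constraint, local search gives a $1/2$-approximation~\cite{AMT,BLY}. Cevallos, Eisenbrand and Zenklusen~\cite{CEZ16} observed that $x^TDx$ is concave on the slices if $d$ is of negative type. By rounding the resulting convex program they obtained the ratio $1-O(\log k/k)$ for a matroid of rank $k$, and hence a PTAS; see also~\cite{Cev}. They later improved the ratio to $1-O(1/k)$ by local search and extended the PTAS to two matroids~\cite{CEZ19}. For two matroids, their algorithm has ratio $1-O(1/q+q/k)$ and running time $n^{O(q)}$, where $q$ is a parameter.

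In higher degree, the closest result is due to Brown, Laddha and Singh~\cite{BLS}. They give a randomized PTAS under one matroid for monotone, homogeneous, concave functions of $\sum_{i\in S}v_iv_i^T$, provided that the vectors $v_i$ have \emph{fixed dimension}. For multiaffine completely log-concave (Lorentzian) polynomials of degree $p$ under one matroid, recent algorithms reach the ratio $e^{-O(p)}$, even if $p$ is part of the input; see~\cite{BLSX} and, for determinants,~\cite{Lad}.

\subsubsection*{Contributions of this paper}

In~\cite{CEZ16}, concavity is what makes the relaxation solvable, while the rounding is tailored to a quadratic objective. Is concavity alone enough for an approximation scheme? Our main result says that it is.

\begin{theorem}\label{thm:main}
Let $p$ and $m$ be fixed. Problem~\eqref{eq:problem} has a deterministic PTAS if $g$ is a sum of at most $m$ slice-concave polynomials of order $p$, and $\I$ consists of the common independent sets of two matroids or of the $b$-matchings of a graph. For a single slice-concave polynomial and a single matroid constraint, the ratio $1-\eps$ is reached in time $n^{\mathrm{poly}(p)/\eps}$.
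\end{theorem}

The schemes of~\cite{CEZ16,CEZ19} for one and two matroids concern the case $g=x^TDx$, where $p=2$. For this objective and one matroid we do not improve the ratio as a function of $k$. The improvement lies in the hypotheses: we need no distance, no bound on a dimension, and no log-concavity of the derivatives of $g$. To our knowledge, no PTAS was known even for the sum of triangle areas in unbounded dimension under a partition matroid.

The theorem cannot be proved by rounding the natural relaxation, whose integrality gap is unbounded for $p=3$ (Remark~\ref{rem:gap}). We proceed in two steps instead.
\begin{enumerate}[a)]
\item We show that the gradient of $\ln g$ is stable in every coordinate: it grows by at most a factor $O(p)$ as long as $\ln g$ stays close to its tangent plane. We then construct a vector $y$ of support $O(p^2)$ whose tangent plane is close to $\ln g$ at the optimum. This \emph{sketch} can be guessed, and it identifies the elements that can have a large influence on the objective.
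\item After these elements have been fixed or deleted, we run a local search that starts at the infeasible point $y$ and gradually replaces it by a feasible set. A penalty function keeps the search in the region where the gradient is stable.
\end{enumerate}

The idea of recognizing influential elements from a small, locally optimal part of the optimum is taken from~\cite{BLS}, which builds on~\cite{MSTX}. That argument relies on leverage scores decreasing when vectors are added. The corresponding monotonicity fails already for the basis polynomials of some matroids~\cite{HSW}, and the stability bound takes its place here.

Our second result concerns the original objective. It shows that a second matroid changes the loss from $O(1/k)$ to $\Theta(1/\sqrt k)$.

\begin{theorem}\label{thm:sqrt}
Let $d$ be of negative type, let $\I$ be as in Theorem~\ref{thm:main}, and let $k=\max_{S\in\I}|S|$. The maximum sum-dispersion over $\I$ can be approximated within $1-16/\sqrt k$ in deterministic polynomial time. For some constant $c>0$, the ratio $1-c/\sqrt k$ is $\mathrm{NP}$-hard to achieve, even for Euclidean distances and bipartite matchings.
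\end{theorem}

The algorithm of~\cite{CEZ19} needs time $n^{\Theta(\sqrt k)}$ for a guarantee of this order.

\section{Preliminaries}

We assume $n,p\ge2$. We write $u(S)=\sum_{i\in S}u_i$ for a vector $u$, and $g(S)=g(\chi^S)$ for a polynomial $g$. Inequalities between vectors are componentwise. Polynomials are given by their coefficients and matroids by independence oracles. Running times count arithmetic operations and oracle calls. On rational input, all numbers that occur have polynomial length.

\subsubsection*{Log-concave forms}

By a \emph{log-concave form} of degree $p$ we mean a homogeneous polynomial $g$ of degree $p$ with nonnegative coefficients such that $g^{1/p}$ is concave on $\R^n_{\ge0}$. By homogeneity, this is equivalent to $g$ being log-concave. The set $\Omega=\{x\ge0: g(x)>0\}$ is convex, and for $x\in\Omega$ we put
\[
\ell(x)=\nabla\ln g(x)\ge 0 .
\]
Homogeneity gives $\ell(tx)=\ell(x)/t$ and $\ell(x)^Tx=p$. The tangent inequality for $g^{1/p}$ thus reads
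\begin{equation}\label{eq:tangent}
g(z)\le g(x)\left(\frac{\ell(x)^Tz}{p}\right)^{p}\qquad\text{for } x\in\Omega,\ z\ge0 .
\end{equation}
The next lemma reduces our problem to such forms.

\begin{lemma}\label{lem:hom}
Let $g$ be slice-concave of order $p$ and let $\alpha\in\{1,\dots,n\}$. One can compute a log-concave form $\hat g$ of degree $p$ with $\hat g(S)\le g(S)$ whenever $|S|\le\alpha$, and with equality if $|S|=\alpha$.
\end{lemma}
\begin{proof}
Multiply each monomial of $g$ of degree $r$ by $t(x)^{p-r}$, where $t(x)=\sum_ix_i/\alpha$. The comparison with $g$ is immediate. Moreover $\hat g(x)^{1/p}=t(x)\,g(x/t(x))^{1/p}$ is the perspective of a function that is concave on the slice, so it is concave.
\end{proof}

Here are some slice-concave polynomials.
\begin{enumerate}[i)]
\item A distance is of \emph{negative type} if $z^TDz\le0$ whenever $\sum_iz_i=0$. Equivalently, $\sqrt d$ is a Euclidean distance~\cite{Sch38}. Then $x^TDx+u^Tx$ is concave on the slices for all scores $u\ge0$. This includes the $\ell_1$, $\ell_2$, cosine and Jaccard distances~\cite{CEZ16}. By the proof of Lemma~\ref{lem:hom}, $x^TDx$ is a log-concave form.
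\item For a positive semidefinite matrix $V$, the polynomial $\sum_{|J|=p}\det(V_{J,J})\prod_{i\in J}x_i$ is log-concave, and it remains so if all coefficients are raised to a common power in $(0,1]$~\cite{ALOV}. Take $V_{ij}=t+v_i^Tv_j$ for points $v_i$ of any dimension, divide the determinants by $t$, and let $t\to\infty$. This shows that
\[
\sum_{|J|=p}\mathrm{vol}_{p-1}\big(\mathrm{conv}\{v_i:i\in J\}\big)^{\gamma}\ \prod_{i\in J}x_i
\]
is a log-concave form for $0<\gamma\le2$. For $\gamma=1$, the cases $p=2$ and $p=3$ are the sum of distances and the sum of triangle areas.
\item Every Lorentzian polynomial is a log-concave form~\cite{BH}. Examples are $\det(\sum_ix_iA_i)$ for positive semidefinite $p\times p$ matrices $A_i$, and the volume of the Minkowski sum $\sum_ix_iK_i$ of convex bodies in $\R^p$.
\end{enumerate}

\subsubsection*{Exchanges}

An \emph{exchange} for $A\in\I$ is a pair $(R,Q)$ with $R\subseteq A$, $Q\subseteq X\setminus A$ and $(A\setminus R)\cup Q\in\I$. We call $\I$ \emph{$(L,\eta)$-exchangeable} if for all $A,B\in\I$ there are exchanges $(R_t,Q_t)$ for $A$ with $1\le|R_t|+|Q_t|\le L$, and weights $\lambda_t>0$, such that
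\[
\sum_t\lambda_t\chi^{R_t}=\chi^{A\setminus B},\qquad \sum_t\lambda_t\chi^{Q_t}=(1-\eta)\chi^{B\setminus A}.
\]
These equations force $\sum_t\lambda_t\le n$. Such exchanges come from cutting alternating paths into pieces, as in~\cite{LSV,CVZ}.

\begin{lemma}\label{lem:window}
Let $A\in\I$, and let $Z$ be a bipartite graph of maximum degree at most two with sides $R^*\subseteq A$ and $Q^*\subseteq X\setminus A$. Suppose that $(N_Z(Q),Q)$ is an exchange for every $Q\subseteq Q^*$, where $N_Z(Q)$ is the set of neighbors of $Q$. For each integer $q\ge2$ one can construct, in time polynomial in $n$, nonempty exchanges with $|R_t|\le q+1$ and $|Q_t|\le q-1$, and weights $\lambda_t>0$ with $\sum_t\lambda_t\chi^{R_t}=\chi^{R^*}$ and $\sum_t\lambda_t\chi^{Q_t}=(1-\frac1q)\chi^{Q^*}$.
\end{lemma}
\begin{proof}
Consider a component of $Z$ that meets $Q^*$. It is a path or a cycle, and we order its elements of $Q^*$ cyclically along it. If there are fewer than $q$ of them, take them together as one set $Q$ of weight $1-1/q$. Otherwise take every run of $q-1$ cyclically consecutive elements, with weight $1/q$. In both cases let $R=N_Z(Q)$. A set $Q$ occupies at most two subpaths, so $|R|\le q+1$. An element of $R^*$ has at most two neighbors, and they are consecutive, so it is removed with total weight at most $1$. Exchanges $(\{i\},\emptyset)$ make up the difference.
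\end{proof}

A \emph{$b$-matching} is an edge set that has at most $b_v$ edges at each vertex $v$.

\begin{lemma}\label{lem:exch}
For every integer $q\ge2$, the common independent sets of two matroids and the $b$-matchings of a graph are $(2q,1/q)$-exchangeable.
\end{lemma}
\begin{proof}
For two matroids this is a result of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ}. In the form of~\cite[Lemma~12]{CEZ19}, it provides nonempty sets $P_t$ of size at most $2q-1$ with $A\triangle P_t\in\I$, and positive weights with $\sum_t\lambda_t\chi^{P_t}=\frac q{q-1}\chi^{A\setminus B}+\chi^{B\setminus A}$. It remains to scale the weights by $1-1/q$.

For $b$-matchings, pair up at each vertex as many edges of $A\setminus B$ with edges of $B\setminus A$ as possible. The pairs define a graph $Z$ of maximum degree at most two with sides $A\setminus B$ and $B\setminus A$. After adding a set $Q\subseteq B\setminus A$ to $A$ and removing $N_Z(Q)$, each vertex $v$ has degree at most $\max\{\deg_A(v),\deg_B(v)\}$. So Lemma~\ref{lem:window} applies.
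\end{proof}

We also use two facts about a basis $A$ of a matroid; see~\cite[Chapter~39]{Schrijver}. Join $i\in A$ to $j\notin A$ if $A-i+j$ is a basis. If $B$ is a basis, then this graph has a perfect matching on $A\triangle B$ (Brualdi). If it has exactly one perfect matching on $A\triangle B$, then $B$ is a basis (Krogdahl).

\section{A sketch that can be found by enumeration}\label{sec:sketch}

In this section $g$ is a log-concave form of degree $p$. For $x\in\Omega$, the matrix
\[
P(x)=-\nabla^2\ln g(x)=\ell(x)\ell(x)^T-\frac{\nabla^2g(x)}{g(x)}
\]
is positive semidefinite; on the boundary of the orthant this follows by continuity. Since $\nabla^2g(x)$ has nonnegative entries, we also have
\begin{equation}\label{eq:P}
a^TP(x)a\le\big(\ell(x)^Ta\big)^2\qquad\text{for all } a\ge0 .
\end{equation}
A first consequence bounds the effect of an exchange. The factor $2$ is that of the correlation bounds in~\cite{HSW,BH}.

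\begin{lemma}\label{lem:swap}
Let $x\in\Omega$, $0\le a\le x$ and $b\ge0$. With $\ell=\ell(x)$,
\[
g(x-a+b)\ge g(x)\big(1+\ell^Tb-\ell^Ta-2(\ell^Ta)(\ell^Tb)\big).
\]
\end{lemma}
\begin{proof}
Within the orthant, a polynomial with nonnegative coefficients is convex along every nonnegative direction. Applying this to $g$ and to its directional derivative $\partial_bg$ gives
\[
g(x-a+b)\ge g(x-a)+\partial_bg(x-a)\ge g(x)-\partial_ag(x)+\partial_bg(x)-\partial_a\partial_bg(x).
\]
Now $\partial_a\partial_bg(x)/g(x)=(\ell^Ta)(\ell^Tb)-a^TP(x)b$. By Cauchy--Schwarz and~\eqref{eq:P}, this is at most $2(\ell^Ta)(\ell^Tb)$.
\end{proof}

The lemma is useful when $\ell(x)$ is small on the exchanged elements. To control $\ell(x)$, consider the amount by which $\ln g(x)$ lies below the tangent plane at $y$,
\[
\Delta(x,y)=\ln\frac{g(y)}{g(x)}+\ell(y)^Tx-p .
\]
From now on let $C=1100\,p$.

\begin{lemma}\label{lem:stable}
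If $x,y\in\Omega$ and $\Delta(x,y)\le4$, then $\ell(x)\le C\,\ell(y)$.
\end{lemma}
\begin{proof}
Put $v=x-y$, $z_t=y+tv$ and $h(t)=\ln g(z_t)$ for $t\in[0,1]$. Then $-h''(t)=v^TP(z_t)v\ge0$, and Taylor's formula gives
\[
\int_0^1(1-t)(-h''(t))\,dt=h(0)+h'(0)-h(1)=\Delta(x,y)\le4 .
\]
Fix $i\in X$. By Cauchy--Schwarz and~\eqref{eq:P},
\[
\frac{d}{dt}\ell_i(z_t)=-e_i^TP(z_t)v\le\ell_i(z_t)\sqrt{-h''(t)} .
\]
Thus $\ell_i(z_t)\exp(-\int_0^t\sqrt{-h''})$ is nonincreasing. For $\tau=1-1/p$, another application of Cauchy--Schwarz shows
\[
\int_0^\tau\sqrt{-h''(t)}\,dt\le\Big(4\int_0^\tau\frac{dt}{1-t}\Big)^{1/2}=2\sqrt{\ln p}\le1+\ln p .
\]
Hence $\ell_i(z_\tau)\le ep\,\ell_i(y)$.

It remains to pass from $z_\tau$ to $x$. As $z_\tau\ge\tau x$, we have $\partial_ig(z_\tau)\ge\tau^{p-1}\partial_ig(x)\ge\partial_ig(x)/e$. As $h$ is concave and $h'(0)=\ell(y)^Tx-p\ge-p$, we have
\[
h(\tau)\le h(0)+\tau h'(0)=h(1)+\Delta(x,y)-h'(0)/p\le h(1)+5 .
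\]
So $g(z_\tau)\le e^5g(x)$. Together these give $\ell_i(x)\le e^6\ell_i(z_\tau)\le e^7p\,\ell_i(y)$, and $e^7<1100$.
\end{proof}

Let $T=2p(p+2)$. A \emph{sketch} is a vector of the form $\frac1{2p}\sum_{t=1}^Te_{i_t}/\mu_t$, where $i_t\in X$ and $\mu_t\in\{\frac1n,\frac2n,\dots,p+\frac1n\}$. There are at most $(n(pn+1))^T$ sketches.

\begin{lemma}\label{lem:sketch}
For every $O\subseteq X$ with $g(O)>0$ there is a sketch $y$ with
\[
g(O)\le g(y)\le e^2g(O)\qquad\text{and}\qquad\ell(y)^T\chi^O\le p .
\]
In particular $\Delta(\chi^O,y)\le2$, and so $\ell(\chi^O)\le C\ell(y)$.
\end{lemma}
\begin{proof}
Write $o=\chi^O$. For $i\in O$, let $\mu_i$ be the smallest multiple of $1/n$ that exceeds $\ell_i(o)$, and put $a_i=e_i/\mu_i$. Since $\sum_{i\in O}\ell_i(o)=p$, we have $\mu_i\le p+1/n$ and
\[
\ell(o)^Ta_i\le1,\qquad o=\sum_{i\in O}\mu_ia_i,\qquad\sum_{i\in O}\mu_i\le p+1 .
\]
Among all sums of $T$ of the vectors $a_i$, with repetitions allowed, let $Y$ maximize $g$. Some monomial of $g$ has all its variables in $O$, and $T\ge p$, so $g(Y)>0$.

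Because $\ell(Y)^TY=p$, one summand $a$ of $Y$ has $\theta:=\ell(Y)^Ta\le p/T=1/(2p+4)$. For each $i\in O$ we have $g(Y-a+a_i)\le g(Y)$. Lemma~\ref{lem:swap} then yields
\[
\ell(Y)^Ta_i\le\frac{\theta}{1-2\theta}\le\frac1{2p+2},
\]
and therefore $\ell(Y)^To\le1/2$. The sketch $y=Y/(2p)$ thus satisfies $\ell(y)^To\le p$ and $\ell(o)^Ty\le T/(2p)=p+2$. By~\eqref{eq:tangent}, the first bound gives $g(o)\le g(y)$, and the second gives $g(y)\le(1+2/p)^pg(o)\le e^2g(o)$.
\end{proof}

\begin{remark}\label{rem:gap}
Take three points $u,u',v$ that are not collinear, and a partition matroid of rank $k\ge2$ with one class $\{u,u'\}$ and $k-1$ classes that each hold a copy of $v$. The sum of triangle areas is zero on every independent set. It is positive at the point of the matroid polytope with $x_u=x_{u'}=1/2$ and all other entries $1$. In contrast to the case $p=2$, the integrality gap is therefore unbounded for every rank.
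\end{remark}

\section{Log-concave forms under exchange and knapsack constraints}\label{sec:main}

We prove a statement about several objectives at once, from which Theorem~\ref{thm:main} will follow. A set is \emph{feasible} if it lies in $\I$ and satisfies the knapsack constraints.

\begin{theorem}\label{thm:list}
Let $0<\eps\le1/8$, and let $\I$ be $(L,\frac{\eps}{2p})$-exchangeable and given by a membership oracle. Consider at most $m$ log-concave forms $g_j$ of degree $p$ and at most $m$ knapsack constraints. A deterministic algorithm computes, in time $n^{\mathrm{poly}(p,m,L,1/\eps)}$, a list of feasible sets with the following property. For every feasible set $O$, some set $S$ in the list has $g_j(S)\ge(1-4\eps)g_j(O)$ for all $j$.
\end{theorem}

We use the parameters
\[
\eta=\frac{\eps}{2p},\qquad\rho=\frac{\eps}{Cp},\qquad K=\frac{6mL}{\rho^2},\qquad\delta=\frac{\rho}{30\,mCK},\qquad N=\Big\lceil\frac{2p}{\delta}\Big\rceil .
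\]
All that we need about $\delta$ is
\begin{equation}\label{eq:delta}
mKC\delta\le\frac\eps2\qquad\text{and}\qquad mpC^2L\delta\le\frac{\rho^2}{180},
\end{equation}
so any smaller positive value works as well.

Fix a feasible set $O$. The algorithm guesses some data about $O$, which means that it tries all possibilities. We describe the run in which all guesses are correct. The other runs are stopped after the same number of steps, and an output is put on the list only if it is feasible. The guesses are the following.
\begin{enumerate}[1)]
\item The indices $j$ with $g_j(O)=0$. These objectives are dropped.
\item For each remaining $j$, a sketch $y_j$ as in Lemma~\ref{lem:sketch}. We write $\ell^j=\nabla\ln g_j$ and $w_j=\ell^j(y_j)$, so that $w_j^Ty_j=p$ and $w_j(O)\le p$.
\item For each remaining $j$, a target $G_j$ with $(1-2\eps)g_j(O)\le G_j\le(1-\eps)g_j(O)$. Since $g_j(O)\le g_j(y_j)<8g_j(O)$, it can be found among the first $8/\eps$ multiples of $\eps g_j(y_j)/8$.
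\item The set $H$ of heavy elements of $O$. Here $i$ is \emph{heavy} if $(w_j)_i>\delta$ for some $j$, and \emph{light} otherwise. From $w_j(O)\le p$ we get $|H|\le mp/\delta$.
\end{enumerate}

Let $\gamma_j=\beta_j-c_j(H)\ge0$ be the remaining capacity of knapsack $j$. Let $F$ be the set of light elements $i$ with $(c_j)_i\le\gamma_j/K$ for all $j$. The output will be $H\cup S$ for some $S\subseteq F$. A knapsack with $\gamma_j=0$ is then satisfied automatically, and we ignore it from now on. For the analysis, put $O'=O\cap F$.

\subsection*{The search procedure}

A \emph{state} is a pair $\sigma=(\chi^S,s)$ with $S\subseteq F$, $H\cup S\in\I$ and $s\in\{0,\frac1N,\dots,1\}$. The number $s$ says how much of the sketches is still in use. For any pair $\sigma=(z,s)$ with $z\in\R^n_{\ge0}$ and $s\in[0,1]$, we evaluate objective $j$ at the point
\[
x_j=z+(1-s)\chi^H+s\,y_j .
\]
We attach the following \emph{penalties} to $\sigma$: two for each objective, one for each knapsack, and one more.
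\begin{equation}\label{eq:pen}
\frac{G_j}{g_j(x_j)}-1,\qquad w_j^Tx_j-p,\qquad\frac{c_j^Tz}{\gamma_j}-(1-\eta),\qquad s .
\end{equation}
The first one is convex in $\sigma$, because $1/g_j=\exp(-\ln g_j)$; we take it to be $+\infty$ if $g_j(x_j)=0$. The others are affine. With $t_+=\max\{t,0\}$, define the potential
\[
\Phi(\sigma)=\sum_{\text{penalties }\varphi}\varphi(\sigma)_+^2 .
\]

The search starts at $(0,1)$. There $x_j=y_j$, so only the last penalty is positive, and $\Phi=1$. A \emph{move} leads to another state, either by changing at most $L$ elements of $S$ or by lowering $s$ by $1/N$. While $\Phi>\rho^2$, we make the move that lowers $\Phi$ the most. Then we output $H\cup S$.

Two facts drive the analysis: the gradients stay under control, and there is a fractional point of potential zero.

\begin{lemma}\label{lem:facts}
\begin{enumerate}[i)]
\item In each state with $\Phi\le1$ we have $\ell^j(x_j)\le Cw_j$ for all $j$.
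\item No penalty is positive at $\sigma^*=((1-\eta)\chi^{O'},0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Every penalty is at most $1$. Hence $w_j^Tx_j\le p+1$ and $g_j(x_j)\ge G_j/2\ge\frac38e^{-2}g_j(y_j)$. So $\Delta(x_j,y_j)\le3+\ln\frac83\le4$, and Lemma~\ref{lem:stable} applies.

ii) For the affine penalties this follows from $w_j(O)\le p$ and $c_j(O')\le\gamma_j$. Let $U=O\setminus(H\cup O')$. Each element of $U$ is light and costs more than $\gamma_j/K$ in some knapsack $j$. Since $c_j(U)\le\gamma_j$ for all $j$, we have $|U|\le mK$. Lemma~\ref{lem:sketch} and~\eqref{eq:delta} give $\ell^j(\chi^O)^T\chi^U\le mKC\delta\le\eps/2$. By Lemma~\ref{lem:swap} with $b=0$, it follows that $g_j(H\cup O')\ge(1-\eps/2)g_j(O)$. At $\sigma^*$ we have $x_j\ge(1-\eta)\chi^{H\cup O'}$, and therefore
\[
g_j(x_j)\ge(1-\eta)^p(1-\eps/2)\,g_j(O)\ge(1-\eps)g_j(O)\ge G_j .\qedhere
\]
\end{proof}

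The proof of the next lemma is given after we have drawn the conclusion.

\begin{lemma}\label{lem:progress}
In each state with $\rho^2<\Phi\le1$, some move lowers $\Phi$ by at least $\rho^2/(n+N)$.
\end{lemma}

The search thus ends after at most $(n+N)/\rho^2$ moves, each found among $n^{O(L)}$ candidates. Together with the number of guesses, this gives the stated running time. At the end, every penalty is at most $\rho$. Since $\rho\le\eta$, we have $c_j(S)\le\gamma_j$, so $H\cup S$ is feasible. We also have $g_j(x_j)\ge(1-\eps)G_j$ and $s\le\rho$. By Lemma~\ref{lem:facts}~i), $\ell^j(x_j)^T(sy_j)\le\rho Cp=\eps$. As $\chi^{H\cup S}\ge x_j-sy_j$, Lemma~\ref{lem:swap} yields
\[
g_j(H\cup S)\ge g_j(x_j-sy_j)\ge(1-\eps)g_j(x_j)\ge(1-\eps)^2(1-2\eps)g_j(O)\ge(1-4\eps)g_j(O).
\]
This is the claim of Theorem~\ref{thm:list}.

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Let $\sigma=(\chi^S,s)$ be the state. We consider moves $\sigma\to\sigma_t$ with weights $\lambda_t$, of three kinds:
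\begin{itemize}
\item the weighted exchanges that exchangeability provides for $A=H\cup S$ and $B=H\cup O'$;
\item for each $i\in S\cap O'$, the removal of $i$, with weight $\eta$;
\item if $s>0$, the decrease of $s$, with weight $sN$.
\end{itemize}
Each element of $S$ is removed, and each element of $O'\setminus S$ is added, with total weight at most $1$. No other element is touched. We have
\begin{equation}\label{eq:mean}
\sum_t\lambda_t\le n+N\qquad\text{and}\qquad\sum_t\lambda_t(\sigma_t-\sigma)=\sigma^*-\sigma .
\end{equation}

For a penalty $\varphi$, let $\varphi'_t=\nabla\varphi(\sigma)^T(\sigma_t-\sigma)$, and define the error $E_{\varphi,t}$ by
\[
\varphi(\sigma_t)_+^2=\varphi(\sigma)_+^2+2\varphi(\sigma)_+\,\varphi'_t+E_{\varphi,t}.
\]
By~\eqref{eq:mean}, convexity and Lemma~\ref{lem:facts}~ii), $\sum_t\lambda_t\varphi'_t\le\varphi(\sigma^*)-\varphi(\sigma)\le-\varphi(\sigma)$. Hence
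\begin{equation}\label{eq:drift}
\sum_t\lambda_t\big(\Phi(\sigma_t)-\Phi(\sigma)\big)\le-2\Phi(\sigma)+\sum_\varphi\sum_t\lambda_tE_{\varphi,t}.
\end{equation}
It suffices to bound the double sum by $\rho^2$. We use the elementary inequality
\begin{equation}\label{eq:hinge}
(u+h)_+^2\le u_+^2+2u_+h+h^2 ,
\end{equation}
which shows at once that $E_{\varphi,t}\le(\varphi'_t)^2$ if $\varphi$ is affine.

\emph{Objectives.} Fix an objective and omit the index $j$. Move $t$ changes $x$ to $x-a_t+b_t$ with $0\le a_t\le x$ and $b_t\ge0$. For a change of $S$, these are the characteristic vectors of the removed and the added elements. For the decrease of $s$, they are $a_t=y/N$ and $b_t=\chi^H/N$. Put $r_t=Cw^T(a_t+b_t)$. The elements of $F$ are light, and $w^Ty+w(H)\le2p\le N\delta$, so $r_t\le CL\delta\le1/4$. Moreover
\[
\sum_t\lambda_tr_t\le C\big(w(S)+s\,w^Ty+w(O')+s\,w(H)\big)\le C\big(w^Tx+w(O)\big)\le C(2p+1).
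\]
Thus $\sum_t\lambda_tr_t^2\le3pC^2L\delta$. The affine penalty $w^Tx-p$ has error at most $r_t^2$.

Now let $\varphi=G/g(x)-1$ and $\xi=\ell(x)^T(b_t-a_t)$. By Lemma~\ref{lem:facts}~i) we have $|\xi|\le\ell(x)^T(a_t+b_t)\le r_t$. Lemma~\ref{lem:swap} gives $g(x-a_t+b_t)\ge(1+\zeta)g(x)$ with $\zeta=\xi-r_t^2/2$. As $|\zeta|\le\frac98r_t\le\frac9{32}$,
\[
\frac1{1+\zeta}=1-\zeta+\frac{\zeta^2}{1+\zeta}\le1-\xi+3r_t^2 .
\]
Since $G/g(x)\le2$ and $\varphi'_t=-\xi\,G/g(x)$, we obtain $\varphi(\sigma_t)\le\varphi(\sigma)+\varphi'_t+6r_t^2$ and $|\varphi'_t|\le2r_t$. Apply~\eqref{eq:hinge} with $u=\varphi(\sigma)\le1$ and $h=\varphi'_t+6r_t^2$. This gives $E_{\varphi,t}\le12r_t^2+(\frac72r_t)^2\le25r_t^2$. The two penalties of the objective therefore contribute at most $78pC^2L\delta$ to the double sum.

\emph{Knapsacks.} By the definition of $F$, every move has $|\varphi'_t|\le L/K$. Also $\sum_t\lambda_t|\varphi'_t|\le(c_j(S)+c_j(O'))/\gamma_j\le3$. So each knapsack contributes at most $3L/K$.

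\emph{The penalty $s$.} It contributes at most $sN/N^2\le\delta$.

By~\eqref{eq:delta} and the choice of $K$, the total is at most $79mpC^2L\delta+3mL/K\le\rho^2$. The right-hand side of~\eqref{eq:drift} is then at most $-\rho^2$, and the bound on $\sum_t\lambda_t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $O$ be optimal. We may assume $O\neq\emptyset$, and we guess $\alpha=|O|$. Replace each summand of $g$ by its form from Lemma~\ref{lem:hom}, and add the knapsack constraint $|S|\le\alpha$. Take $1/\eps\geq 8$ to be an integer. Lemma~\ref{lem:exch} with $q=2p/\eps$ allows us to apply Theorem~\ref{thm:list}, and the best set in the list has value at least $(1-4\eps)\OPT$. This is the PTAS.

For the running time claim, consider one polynomial, one matroid of rank $k$ and $\eps\in(0,1)$. We may assume that $\OPT>0$ and that $O$ is a basis. By Lemma~\ref{lem:hom} with $\alpha=k$, we may also assume that $g$ is a log-concave form. Run the algorithm above without knapsacks and with accuracy $1/8$, but lower $\delta$ if necessary so that $\delta\le\eps/(4pC^2)$. This takes time $n^{\mathrm{poly}(p)/\eps}$. Now $F$ is the set of all light elements, so $O\subseteq H\cup F$. Call a basis $B$ \emph{good} if $H\subseteq B\subseteq H\cup F$ and $g(B)\ge\OPT/2$. The output of the correct run extends to a good basis. From there we repeatedly make the best improving swap of two elements of $F$.

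Let $B,B'$ be good bases, and suppose that $\ell_i(\chi^B)\le\theta$ for all $i\in F$. Let $\pi:B\setminus B'\to B'\setminus B$ be Brualdi's matching. Lemma~\ref{lem:swap} and $\ell(\chi^B)^T\chi^B=p$ give
\begin{equation}\label{eq:brualdi}
\sum_{i\in B\setminus B'}\Big(\frac{g(B-i+\pi(i))}{g(B)}-1\Big)\ge\ell(\chi^B)^T\chi^{B'}-p-2\theta p .
\end{equation}
First take $B=O$ and $\theta=C\delta$. The left-hand side is at most $0$, so $\ell(\chi^O)^T\chi^{B'}\le p+1$. Thus every good basis $B'$ has $\Delta(\chi^{B'},\chi^O)\le1+\ln2$, and Lemma~\ref{lem:stable} gives $\ell_i(\chi^{B'})\le C^2\delta$ for $i\in F$.

Next take any good $B$, with $B'=O$ and $\theta=C^2\delta$. By concavity of $\ln g$, the right-hand side of~\eqref{eq:brualdi} is at least $\ln(\OPT/g(B))-\eps/2$. While $g(B)<(1-\eps)\OPT$, some swap therefore multiplies $g(B)$ by at least $1+\eps/(2k)$. So $O(k/\eps)$ swaps suffice.
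\end{proof}

\begin{remark}
The list of Theorem~\ref{thm:list} also yields a PTAS for the minimum or the product of a fixed number of slice-concave polynomials. For example, one can maximize the smallest dispersion among several distances of negative type.
\end{remark}

\begin{remark}
Under standard complexity assumptions, the hypotheses of Theorem~\ref{thm:main} cannot simply be dropped. Without concavity, the problem contains Densest $k$-Subgraph~\cite{Khot}. Without the sign condition it contains Max-Cut: for a graph with Laplacian $\Lambda$, the concave polynomial $x^T\Lambda x-n\sum_i(x_i^2-x_i)$ agrees with the cut function on $\{0,1\}^n$. With unbounded degree, and $g$ given as a determinant, it is hard to approximate within a factor exponential in $p$~\cite{DEFM}. Three matroids express three-dimensional matching~\cite{Kann}, and an unbounded number of knapsacks express the stable set problem.
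\end{remark}

\section{Negative type dispersion under two matroids}

We now prove Theorem~\ref{thm:sqrt}. The analysis of the algorithm follows~\cite{CEZ19}. The difference is that we find long exchanges without enumeration, using the well-known structure of minimal cycles in the exchange graph (compare~\cite{BBGS,CVZ}).

\begin{lemma}\label{lem:find}
Let $\I$ be as in Theorem~\ref{thm:main}, let $A\in\I$ and $u\in\R^n_{\ge0}$, and let $q\ge2$ be an integer. Suppose that
\[
\Gamma=\max_{B\in\I}\Big[\big(1-\tfrac1q\big)u(B\setminus A)-u(A\setminus B)\Big]>0 .
\]
In time polynomial in $n$ one can find an exchange $(R,Q)$ for $A$ with $|R|,|Q|\le q+1$ and $u(Q)-u(R)\ge\Gamma/n^2$.
\end{lemma}
\begin{proof}
Let $u'$ equal $u$ on $A$ and $(1-1/q)u$ elsewhere, so that $\Gamma=\max_Bu'(B)-u'(A)$. It suffices to find a graph $Z$ as in Lemma~\ref{lem:window} with $u'(Q^*)-u'(R^*)\ge\Gamma/n$. The exchanges of that lemma have total weight at most $n$, so the best of them is then as required. For $b$-matchings, compute a $b$-matching $B$ of maximum $u'$-weight and take $Z$ from the proof of Lemma~\ref{lem:exch}.

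For two matroids, add $n$ dummy elements of weight zero that are free in both, and truncate both to rank $n$. Every common independent set extends by dummies to a common basis. Let $\bar A$ be such an extension of $A$. For $i\in\bar A$ and $j\notin\bar A$, draw the arc $(i,j)$ if $\bar A-i+j$ is a basis of the first matroid, and the arc $(j,i)$ if it is a basis of the second. Node $j$ has gain $u'_j$ and node $i$ has gain $-u'_i$. For any common basis $\bar B$, Brualdi's two matchings partition $\bar A\triangle\bar B$ into directed cycles. So some cycle has mean gain at least $\Gamma/(2n)$ per node.

Compute the maximum mean gain of a cycle~\cite{Karp}, subtract it from all gains, and compute node potentials. The cycles of maximum mean gain are exactly those whose arcs are all tight for the potentials. Let $Z$ be a shortest such cycle. Its original gain is at least $\Gamma/n$.

The arcs of $Z$ that belong to one matroid form the only perfect matching of such arcs on the nodes of $Z$. Indeed, a second one, together with the other arcs of $Z$, would cover these nodes by disjoint cycles. All these cycles would have maximum mean gain. So $Z$ would have a tight chord, and the chord would close a shorter tight cycle. Uniqueness passes to submatchings. By Krogdahl's lemma, adding to $\bar A$ any set of nodes of $Z$ outside $\bar A$, and removing their neighbors on $Z$, thus leaves a set that is independent in both matroids. Deleting the dummies from $Z$ gives the desired graph.
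\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}, algorithm]
Let $f(x)=x^TDx$ and $\kappa=1/\sqrt k$, and let $O$ be optimal. We may assume $k>256$ and $\OPT>0$. Put $q=\lceil\sqrt k/3\rceil$ and $\theta=4(q+1)/k$. Then $1/q\le3\kappa$ and $\theta\le2\kappa$.

We maintain an inclusion-wise maximal set $A\in\I$; such a set has $|A|\ge k/2$. Initially $A$ contains a feasible pair of largest distance, so $f(A)\ge\OPT/k^2$. In each round let $w=D\chi^A$, and let $u$ equal $(1+\theta)w$ on $A$ and $(1-\theta)w$ elsewhere. If $\Gamma>0$, we apply the exchange of Lemma~\ref{lem:find} and extend the result to a maximal set. Otherwise we stop.

Since $\sqrt d$ satisfies the triangle inequality, $d(i,j)\le2d(i,a)+2d(a,j)$ for each $a\in A$. Averaging over $a$ gives $d(i,j)\le4(w_i+w_j)/k$. So the exchange $(R,Q)$ raises $f$ by at least
\[
2w(Q)-2w(R)-2\sum_{i\in R,\,j\in Q}d(i,j)\ge2\big(u(Q)-u(R)\big)\ge2\Gamma/n^2 .
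\]
We have $w(A)=f(A)$, and~\eqref{eq:tangent} gives $w(O)\ge\sqrt{f(A)\,\OPT}$. If $f(A)<(1-16\kappa)\OPT$, then $w(O)\ge f(A)/(1-8\kappa)$, and hence
\[
\Gamma\ge(1-5\kappa)w(O)-(1+2\kappa)w(A)\ge\kappa f(A).
\]
In that case the round multiplies $f(A)$ by at least $1+2\kappa/n^2$. So the claimed ratio is reached after $O(n^2\sqrt k\log k)$ rounds.
\end{proof}

We finish with the matching lower bound. It rests on the fact that, for some constant $c_0>0$, it is NP-hard to approximate Max-Cut in cubic graphs within $1-c_0$~\cite{AK}.

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}, hardness]
Let $(V,E)$ be a cubic graph with $|V|=2h$ and adjacency matrix $W$. For each $v\in V$ create a separate cycle with $2h$ edges, labeled alternately $(v,+)$ and $(v,-)$. The ground set consists of all these edges, and $\I$ consists of the matchings in this bipartite graph. Thus $k=2h^2$.

Two edges have distance $0$ if they carry the same label. They have distance $5/6$ if their labels have the same sign and belong to adjacent vertices. All other distances are $1$. On the labels, the matrix of squared distances is $\mathbf 1\mathbf 1^T-I-\frac{11}{36}(W\oplus W)$. The eigenvalues of $W$ are at least $-3$, so $d^2$ is of negative type. Hence $d$ is Euclidean.

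If a matching $S$ has $n_{v\sigma}$ edges with label $(v,\sigma)$, then
\[
f(S)=|S|^2-\sum_{v\in V}\sum_{\sigma=\pm}n_{v\sigma}^2-\frac13\sum_{\{u,v\}\in E}\ \sum_{\sigma=\pm}n_{u\sigma}n_{v\sigma}.
\]
Suppose that $S$ fails to be perfect on $r$ cycles, and replace it by a perfect matching on each of them. The first term grows by at least $k^2-(k-r)^2\ge rk=2rh^2$. The subtracted terms grow by at most $h^2+3\cdot h^2/3=2h^2$ per repaired cycle. So every matching can be turned into a perfect one without loss.

A perfect matching chooses a sign for each vertex, that is, a cut. Its value is $k^2-2h^3-\frac{h^2}{3}\nu$, where $\nu$ is the number of uncut edges. A $(1-c/\sqrt k)$-approximation loses at most $ck^{3/2}=2\sqrt2\,ch^3$. It therefore yields a cut within $6\sqrt2\,ch$ edges of the maximum. The maximum cut has at least $|E|/2=3h/2$ edges, so we obtain the ratio $1-4\sqrt2\,c$ for Max-Cut. Choosing $c=c_0/6$ completes the proof.
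\end{proof}

\end{document}
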